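# An Inexact Interior-Point Algorithm That Solves the Nearest Solvable Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund, Jarre, and Mizuno proved that an inexact infeasible-interior-point method either solves a linear program approximately or shows that no solution of moderate norm exists. For a regularized method, we replace this alternative by one convergence theorem that holds for every linear program. From any centered starting point, the iterates approach the optimal set of the solvable program whose right-hand side and cost vector are nearest to the given ones. If the primal or the dual problem is infeasible, the rescaled iterates converge to a Farkas certificate for each infeasible problem. Accuracy $\epsilon$ in residuals and complementarity is reached in $O(\sqrt n\log(C/\epsilon))$ iterations, where $C$ depends on the starting point, its residual, and the size of a solution of the nearest program. Each iteration solves one linear system to relative residual $1/10$, in a weighted norm that does not involve the constraint matrix. No rank condition or singular value bound is needed. For conic programs with a logarithmically homogeneous self-concordant barrier, the residuals converge to the least residual even if it is not attained, and they do so linearly for semialgebraic cones.

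*AMS subject classification.* Primary: 90C05, Secondary: 90C51, 90C25, 65K05.

*Key words.* Linear program, infeasible-interior-point method, inexact search direction, nearest solvable problem, regularization, convergence.

## 1. Introduction

Infeasible-interior-point methods, such as that of Kojima, Megiddo, and Mizuno [12], reduce the residuals and the duality gap of a linear program together. On large problems their Newton systems are often solved only approximately, and it is seldom known beforehand whether the problem has a solution. This paper treats the two difficulties at once.

### 1.1 Inexact Methods and Unsolvable Programs

Freund, Jarre, and Mizuno [7, Theorem 1] analyzed a method that permits errors in the primal and dual equations. They assume that the constraint matrix $A$ has full row rank, and their primal tolerance is proportional to a known lower bound on its smallest singular value. If the iterates stay bounded, their method stops after finitely many steps. Otherwise the program has no solution, and the theorem does not say what the iterates approach.

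Later work added iteration bounds for solvable problems. Mizuno and Jarre [14] proved polynomiality. Bounds of order $n^2\log(1/\epsilon)$ are given in [16] and, for semidefinite programs, in [26]. Iida and Yamashita [10] lowered the exponent to $3/2$. These methods measure or correct the error by means of $A$, for example through a pseudoinverse or a basis. The order $\sqrt n\log(1/\epsilon)$ is known for inexact methods that keep the linear equations exactly satisfied [5, 15]. Pougkakiotis and Gondzio [21] gave a polynomial inexact regularized method, assuming strict feasibility and full rank.

For unsolvable problems, self-dual embeddings and related methods produce a certificate of infeasibility [11, 18, 25]. They do not compute the smallest correction of the data or solve the corrected problem. Augmented Lagrangian methods do so under suitable hypotheses [2, 3, 4], but each of their steps is itself an optimization problem. Splitting methods recover a minimal displacement vector [13], without a polynomial bound in $\log(1/\epsilon)$. The work closest to ours is that of Popov [19, 20]. He combines barriers with quadratic regularization of the Lagrangian and proves convergence to generalized solutions of inconsistent linear programs. We know of no iteration bound for following such a path on an unsolvable problem, even with exact directions.

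We prove such a bound, with directions that are accurate to one digit in the residual. One run of the algorithm identifies the nearest solvable linear program, solves it, and separates all four cases of primal and dual feasibility. With exact linear algebra, one could instead solve two constrained least-squares problems and then a linear program. Our method needs no auxiliary problems, and it also covers conic problems for which the least-squares problems have no solution.

Several ingredients are known. The regularized equations (11) are those of [21] with a fixed proximal center, and their use on inconsistent programs is in the spirit of [19, 20]. The centrality measure is that of [23], secant prediction is a classical continuation device [1], and Proposition 3 adapts the monotonicity argument of [7, Proposition 3]. The main new steps are Propositions 4 and 5. They show that a step which must be damped pays for itself by a decrease of the squared residual. This lets the algorithm adapt to the scale of the problem without knowing the limit of the residual.

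### 1.2 Outline

Section 2 introduces the problem and its correction, and Section 3 gives the algorithm. Section 4 shows that a fixed relative accuracy suffices. The main theorem is stated and proved in Section 5. Two examples follow in Section 6, and Section 7 discusses the scope of the result.

### 1.3 Notation

Norms without a subscript are Euclidean. We write $e$ for the vector of ones and $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$. A point is a triple $p=(x,y,s)$, and $z=(x,y)$ denotes its first two parts. Likewise, a direction is $h=(h_x,h_y,h_s)$, and $h_z=(h_x,h_y)$. Superscripts and accents on $p$ carry over to its parts.

## 2. The Problem

### 2.1 Formulation and Optimality Conditions

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$. We study the pair

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\in K,\tag{1}$$

$$\text{maximize } b^Ty\quad\text{subject to}\quad A^Ty+s=c,\quad s\in K^*.\tag{2}$$

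Linear programs are the case $K=K^*=\mathbb R^n_+$. The proofs are no longer for a general closed, convex, pointed cone $K$ with nonempty interior and dual cone $K^*$, so we work in that setting.

Put $\mathcal P=K\times\mathbb R^m\times K^*$. The residual and its linear part are

$$w(p)=(A^Ty+s-c,\; b-Ax),\qquad Wh=(A^Th_y+h_s,\;-Ah_x).$$

The optimality conditions read $p\in\mathcal P$, $w(p)=0$, $x^Ts=0$. For every direction $h$,

$$h_z^TWh=h_x^Th_s.\tag{3}$$

### 2.2 Assumptions

Nothing is assumed about $A$, $b$, or $c$. Apart from the solution of the Newton systems, arithmetic is taken to be exact.

We assume that a logarithmically homogeneous self-concordant barrier $F$ for $K$, with parameter $\nu\ge1$, is given. For linear programs we take $F(x)=-\sum_i\ln x_i$ and $\nu=n$. For $x\in\operatorname{int}K$, let

$$\|u\|_x=(u^TF''(x)u)^{1/2},\qquad \|u\|_x^*=(u^TF''(x)^{-1}u)^{1/2}.$$

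We use the following standard facts [17, 22]. First,

$$x^TF'(x)=-\nu,\qquad \|F'(x)\|_x^*=\sqrt\nu.\tag{4}$$

Second, if $r=\|u\|_x<1$, then $x+u\in\operatorname{int}K$, and

$$(1-r)\|v\|_x\le\|v\|_{x+u}\le\frac{\|v\|_x}{1-r}\quad\text{for all }v,\tag{5}$$

$$\|F'(x+u)-F'(x)-F''(x)u\|_x^*\le\frac{r^2}{1-r}.\tag{6}$$

The dual norms satisfy (5) as well. Third, if $\mu>0$ and $\|s/\mu+F'(x)\|_x^*<1$, then $s\in\operatorname{int}K^*$.

### 2.3 The Corrected Problem

Let $\hat b$ be the projection of $b$ onto the closure of $AK$. Let $\hat c$ be the projection of $c$ onto the closure of $A^T\mathbb R^m+K^*$. The *corrected problem* is (1), (2) with $(\hat b,\hat c)$ in place of $(b,c)$. The *least residual*

$$d=(d_x,d_y):=(\hat c-c,\;b-\hat b)$$

is the element of minimum norm in the closure of the convex set $w(\mathcal P)$. Hence

$$\|w(p)-d\|^2\le\|w(p)\|^2-\|d\|^2\quad\text{for all }p\in\mathcal P.\tag{7}$$

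The optimality conditions for projection onto a cone give

$$d_x\in K,\quad Ad_x=0,\quad \hat c^Td_x=0,\qquad -A^Td_y\in K^*,\quad \hat b^Td_y=0.\tag{8}$$

Thus $c^Td_x=-\|d_x\|^2$ and $b^Td_y=\|d_y\|^2$. A nonzero $d_y$ is therefore a Farkas certificate of infeasibility for (1), and a nonzero $d_x$ is one for (2).

The complementary solutions of the corrected problem form the set

$$\hat{\mathcal S}=\{p\in\mathcal P\mid w(p)=d,\ x^Ts=0\}.$$

For linear programs both cones above are closed, and primal and dual feasibility imply solvability. In that case $\hat{\mathcal S}\neq\emptyset$, and $(\hat b,\hat c)$ is the unique pair nearest to $(b,c)$ for which the program with matrix $A$ is solvable. A solvable linear program is its own correction.

## 3. A Class of Regularized Inexact Algorithms

### 3.1 A Neighborhood of the Regularized Path

Choose any $x^0\in\operatorname{int}K$, $y^0\in\mathbb R^m$, and $\rho_0>0$, and set

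$$s^0=-\rho_0^2F'(x^0),\qquad w^0=w(p^0),\qquad a=z^0-w^0,\qquad R_0^2=\nu\rho_0^2+\|w^0\|^2.\tag{9}$$

We call such a point $p^0$ *centered*. For linear programs this means $X^0s^0=\rho_0^2e$, so $x^0$ and $s^0$ may be arbitrary positive multiples of $e$.

**Definition.** *For $\tau,\rho>0$ and $x\in\operatorname{int}K$, put $\mu=\rho^2/\tau$ and*

$$G(p;\tau,\rho)=(f,g),\qquad f=\frac{\tau w(p)-z+a}{\rho},\qquad g=\frac s\mu+F'(x).\tag{10}$$

*Such pairs are measured by $\|(f,g)\|_x^*=\big(\|f\|^2+(\|g\|_x^*)^2\big)^{1/2}$. With $\beta=10^{-4}$, the neighborhood $\mathcal N(\tau,\rho)$ consists of all $p$ with $x\in\operatorname{int}K$ and $\|G(p;\tau,\rho)\|_x^*\le\beta$.*

Every point of $\mathcal N(\tau,\rho)$ has $s\in\operatorname{int}K^*$, and $G(p^0;1,\rho_0)=0$.

For linear programs, $\|g\|_x^*=\|Xs/\mu-e\|$. With $t=1/\tau$, $\bar b=Ax^0-b$, and $\bar c=A^Ty^0+s^0-c$, the equation $G=0$ becomes

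$$Ax=b+t\big(\bar b-(y-y^0)\big),\qquad A^Ty+s=c+t\big(\bar c+(x-x^0)\big),\qquad Xs=t\rho^2e.\tag{11}$$

These equations have the form used in [7], except that the perturbation vectors are tied to the iterate and may grow without bound. This is what allows $t\to0$ on an infeasible problem.

### 3.2 The Newton Step

The derivative of $G$ with respect to $p$ is

$$Jh=\Big(\frac{\tau Wh-h_z}{\rho},\ \frac{h_s}{\mu}+F''(x)h_x\Big).\tag{12}$$

We accept as a solution of $Jh=-G$ any direction with

$$\|G+Jh\|_x^*\le0.9\,\beta.\tag{13}$$

Errors are permitted in all block equations. The length of a direction is measured by the seminorm

$$|h|_{x,\tau,\rho}=\big(\|h_x\|_x^2+(\tau/\rho)^2\|Wh\|^2\big)^{1/2}.$$

### 3.3 An Infeasible-Interior-Point Algorithm

Let $\gamma=\beta/(10\sqrt\nu)$. We abbreviate $|\cdot|_k=|\cdot|_{x^k,\tau_k,\rho_k}$, $w^k=w(p^k)$, $\mu_k=\rho_k^2/\tau_k$, and $(f^k,g^k)=G(p^k;\tau_k,\rho_k)$.

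**Algorithm 1**

INPUT: *A centered point $p^0$ and the associated $\rho_0$.*

*Set $\tau_0=1$, $\tau_{-1}=1-\beta\rho_0/(20R_0)$, $p^{-1}=p^0$, and $\rho_{-1}=\rho_0$.*

*For $k=0,1,\ldots$, do:*

1) *Measure the previous step:*
$$\theta_k=\frac{\tau_k-\tau_{k-1}}{\tau_k},\qquad \ell_k=|p^k-p^{k-1}|_k.\tag{14}$$

2) *With $25\beta/0=\infty$, set*
$$\alpha_k=\min\Big\{2,\ \frac{\gamma}{\theta_k},\ \frac{25\beta}{\ell_k}\Big\}.\tag{15}$$

3) *Extrapolate: $\tilde p=p^k+\alpha_k(p^k-p^{k-1})$ and $\tau_{k+1}=\tau_k+\alpha_k(\tau_k-\tau_{k-1})$.*

4) *Update the scale:*
$$\rho_{k+1}^2=\begin{cases}\max\{\rho_0^2,\ (1+\gamma)^{-2}\rho_k^2\}&\text{if }\alpha_k\theta_k=\gamma,\\ (1+\gamma)\rho_k^2&\text{otherwise.}\end{cases}\tag{16}$$

5) *Find any $h$ satisfying (13) at $(\tilde p;\tau_{k+1},\rho_{k+1})$, and set $p^{k+1}=\tilde p+h$.*

The extrapolation is linear in $\tau$, not in $t$. When $d\ne0$, the vector $z^k$ grows like $\tau_kd$. Step 3) reproduces this growth exactly although $d$ is unknown, and so the right-hand side of the Newton system stays small.

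### 3.4 Types of Steps

Step $k$ is called *regular* if $\alpha_k\theta_k=\gamma$. It is *damped* if it is not regular and $\alpha_k\ell_k=25\beta$. In the remaining case $\alpha_k=2$, and it is a *doubling* step.

Since $\theta_0\le\gamma/2$ and $\tau_{k+1}=(1+\alpha_k\theta_k)\tau_k$, we have, for all $j\ge-1$,

$$1<\frac{\tau_{j+1}}{\tau_j}\le1+\gamma,\qquad (1+\gamma)^{-2}\le\frac{\rho_{j+1}^2}{\rho_j^2}\le1+\gamma.\tag{17}$$

It follows that $(1+\gamma)^{-i}\le\mu_j/\mu_{j+i}\le(1+\gamma)^{3i}$, and hence

$$\sqrt\nu\,\Big|\frac{\mu_j}{\mu_{j+i}}-1\Big|\le0.31\,i\beta\qquad(i=1,2).\tag{18}$$

From $\theta_{k+1}=\alpha_k\theta_k/(1+\alpha_k\theta_k)$ we obtain $\theta_{k+1}<\gamma$ in every step, and

$$\theta_{k+1}=\frac{\gamma}{1+\gamma}\ \text{ in a regular step},\qquad \theta_{k+1}\ge1.99\,\theta_k\ \text{ in a doubling step}.\tag{19}$$

### 3.5 The Main Result

Theorem 1 in Section 5 shows that $\tau_k$ grows geometrically on every problem, and that $w^k$ is within $2R(\tau_k)/\tau_k$ of $d$. Here, for $\tau\ge1$,

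$$R(\tau)^2=R_0^2+\inf_{p\in\mathcal P}\Big\{\tau^2\big(\|w(p)\|^2-\|d\|^2\big)+2\tau\,x^Ts+\|z-a\|^2\Big\}.\tag{20}$$

This quantity measures how large an approximate solution of the corrected problem has to be. It occurs only in the analysis.

All terms in (20) are nonnegative, so $R$ is nondecreasing. Moreover,

$$R_0^2\le R(\tau)^2\le3\tau^2R_0^2,\qquad \lim_{\tau\to\infty}R(\tau)/\tau=0.\tag{21}$$

For the upper bound, insert $p=p^0$. For the limit, note that each fixed $p\in\mathcal P$ gives $\limsup R(\tau)^2/\tau^2\le\|w(p)\|^2-\|d\|^2$, and the infimum of the right-hand side is zero.

## 4. Inexact Search Directions

### 4.1 Reduction to a Symmetric System

Condition (13) can be tested with an ordinary Euclidean residual. Split $f=(f_x,f_y)$ and let $D=I+\rho^2F''(x)$, which is diagonal for linear programs. Consider

$$\begin{bmatrix}-I&\tau D^{-1/2}A^T\\ \tau AD^{-1/2}&I\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}D^{-1/2}(\rho g-f_x)\\ f_y\end{bmatrix}.\tag{22}$$

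By the Cauchy–Schwarz inequality, the right-hand side has norm at most $\|G\|_x^*$. Squaring the matrix shows that its singular values lie between $1$ and $(1+\tau^2\|A\|^2)^{1/2}$, whatever the rank of $A$.

Given any $(u,v)$, let $(r_1,r_2)$ be the left-hand side of (22) minus the right-hand side. Set

$$h_x=\rho D^{-1/2}u,\qquad h_y=\rho v,\qquad h_s=-\mu\big(g+F''(x)(h_x+\rho D^{-1/2}r_1)\big).$$

Substitution in (12) gives

$$G+Jh=\big((D^{-1/2}r_1,\,-r_2),\ -\rho F''(x)D^{-1/2}r_1\big),$$

and therefore $\|G+Jh\|_x^*=\|(r_1,r_2)\|$.

### 4.2 Effect of an Inexact Step

**Proposition 1** *Let $x\in\operatorname{int}K$ and $\tau,\rho>0$. Then $J$ is nonsingular, and $|h|_{x,\tau,\rho}\le\|Jh\|_x^*$ for all $h$. If $\|G(p;\tau,\rho)\|_x^*\le8\beta$ and $h$ satisfies (13), then $|h|_{x,\tau,\rho}\le9\beta$ and $p+h\in\mathcal N(\tau,\rho)$.*

**Proof:** Write $Jh=(\varphi,\psi)$ and $\omega=\tau Wh/\rho$. Then $h_z=\rho(\omega-\varphi)$ and $h_s=\mu(\psi-F''(x)h_x)$. Dividing (3) by $\mu$ gives

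$$\|\omega\|^2+\|h_x\|_x^2=\varphi^T\omega+\psi^Th_x.$$

The Cauchy–Schwarz inequality yields $|h|_{x,\tau,\rho}\le\|Jh\|_x^*$. If $Jh=0$, then $\omega=0$, so $h_z=0$ and $h_s=0$. Thus $J$ is nonsingular.

Under the additional hypotheses, $\|Jh\|_x^*\le8.9\beta$, so $|h|_{x,\tau,\rho}\le 9\beta$. The only nonlinear term of $G$ is $F'(x)$. By (5) and (6),

$$\|G(p+h;\tau,\rho)\|_{x+h_x}^*\le\frac1{1-9\beta}\Big(0.9\beta+\frac{81\beta^2}{1-9\beta}\Big)<\beta.\qquad\square$$

### 4.3 Required Accuracy

**Proposition 2** *Algorithm 1 is well defined. For all $k\ge0$,*

$$p^k\in\mathcal N(\tau_k,\rho_k),\qquad \ell_k\le35\beta,\qquad \|G(\tilde p;\tau_{k+1},\rho_{k+1})\|_{\tilde x}^*\le8\beta.$$

*If step $k$ is damped, then $\ell_{k+1}\ge15\beta$.*

**Proof:** We show by induction that $p^{k-1}$ and $p^k$ lie in their neighborhoods and that $\ell_k\le35\beta$. For $k=0$ we have $\ell_0=0$ and $(f^0,g^0)=0$. Also $(f^{-1},g^{-1})=\theta_0(-w^0/\rho_0,\,F'(x^0))$, which has norm $\theta_0R_0/\rho_0=\beta/20$ by (4).

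Assume the claim for $k$. Write $\alpha=\alpha_k$ and $\Delta=p^k-p^{k-1}$. Since $\alpha\|\Delta_x\|_{x^k}\le25\beta$, we have $\tilde x\in\operatorname{int}K$. For $j=k-1,k$, put $\lambda_j=\rho_j/\rho_{k+1}$ and $\kappa_j=\mu_j/\mu_{k+1}$. By (17), these four numbers are at most $1.001$.

Let $(\tilde f,\tilde g)=G(\tilde p;\tau_{k+1},\rho_{k+1})$. Expanding the product $\tau w$ and using $s^j=\mu_j(g^j-F'(x^j))$, we find

$$\begin{aligned}
\tilde f&=(1+\alpha)\lambda_kf^k-\alpha\lambda_{k-1}f^{k-1}+E_0,\\
\tilde g&=(1+\alpha)\kappa_kg^k-\alpha\kappa_{k-1}g^{k-1}+E_1+E_2,
\end{aligned}$$

where

$$\begin{aligned}
E_0&=\alpha(1+\alpha)\theta_k\tau_kW\Delta/\rho_{k+1},\\
E_1&=\alpha(\kappa_{k-1}-1)F'(x^{k-1})-(1+\alpha)(\kappa_k-1)F'(x^k),\\
E_2&=F'(\tilde x)-(1+\alpha)F'(x^k)+\alpha F'(x^{k-1}).
\end{aligned}$$

We estimate these terms in the norm at $x^k$. By (5), transferring a norm from $x^{k-1}$ to $x^k$ costs a factor of at most $1/(1-35\beta)<1.004$. Since $\alpha\le2$, the terms containing $(f^k,g^k)$ and $(f^{k-1},g^{k-1})$ contribute at most $5.1\beta$ together. Next,

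$$\|E_0\|\le3\gamma\lambda_k\ell_k\le0.1\beta.$$

By (4) and (18),

$$\|E_1\|_{x^k}^*\le(2\cdot0.62\cdot1.004+3\cdot0.31)\beta\le2.2\beta.$$

For $E_2$, apply (6) at $x^k$ with $u=\alpha\Delta_x$ and with $u=-\Delta_x$. The Hessian terms cancel, and

$$\|E_2\|_{x^k}^*\le\frac{(\alpha\ell_k)^2+\alpha\ell_k^2}{1-35\beta}\le\frac{1500\beta^2}{1-35\beta}\le0.2\beta.$$

The sum of these bounds is $7.6\beta$. In the norm at $\tilde x$ we obtain at most $7.6\beta/(1-25\beta)<8\beta$. By Proposition 1, Step 5) can be carried out and $p^{k+1}\in\mathcal N(\tau_{k+1},\rho_{k+1})$.

It remains to estimate $\ell_{k+1}=|\alpha\Delta+h|_{k+1}$. Apply (5) from $x^k$ to $\tilde x$ and from $\tilde x$ to $x^{k+1}$, and use (17). This gives

$$0.99\,\ell_k\le|\Delta|_{k+1}\le1.01\,\ell_k,\qquad |h|_{k+1}\le9.1\beta.$$

Hence $\ell_{k+1}\le(25.25+9.1)\beta<35\beta$. In a damped step, $\ell_{k+1}\ge(24.75-9.1)\beta>15\beta$. $\square$

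Since every right-hand side has norm at most $8\beta$, condition (13) is implied by

$$\|G+Jh\|_{\tilde x}^*\le\tfrac1{10}\|G\|_{\tilde x}^*.\tag{23}$$

In particular, it suffices to solve (22) to relative Euclidean residual $1/10$.

**Remark 1:** For linear programs one may use the customary equation $Sh_x+Xh_s=\mu e-Xs$ instead. This replaces $F''(x)$ in (12) by $X^{-1}S/\mu$. With $|h|=|h|_{x,\tau,\rho}$, the change in $Jh$ has norm $\|(XS/\mu-I)X^{-1}h_x\|\le8\beta|h|$. If $h$ satisfies (23) for the modified matrix, then Proposition 1 gives $|h|\le8.8\beta+8\beta|h|$, so $|h|\le9\beta$. The left-hand side of (13) is then at most $0.8\beta+72\beta^2<0.9\beta$.

## 5. Convergence Analysis

**Theorem 1** *Let $A$, $b$, $c$ be arbitrary, let $K$ and $F$ be as in Section 2, and let $p^0$ be centered. Recall that $\gamma=10^{-5}/\sqrt\nu$. Every sequence generated by Algorithm 1 has the following properties.*

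a) *We have $p^k\in\mathcal N(\tau_k,\rho_k)$ for all $k$, and every direction with the relative accuracy (23) is admissible in Step 5). Moreover,*
$$\frac1{\tau_k}\le C_0(1+\gamma)^{-k/5},\qquad C_0:=\Big(\frac{4R_0^2}{\nu\rho_0^2}\Big)^{1/5}.\tag{24}$$

b) *For all $k\ge0$,*
$$\|w^k-d\|\le\frac{2R(\tau_k)}{\tau_k},\qquad \|z^k-a-\tau_kd\|\le2R(\tau_k),\qquad (x^k)^Ts^k\le\frac{2R(\tau_k)^2}{\tau_k}.\tag{25}$$
*Consequently $Ax^k\to\hat b$, $A^Ty^k+s^k\to\hat c$, and $z^k/\tau_k\to d$. If $K$ is semialgebraic, these three sequences converge R-linearly, with a rate that may depend on the problem.*

c) *Suppose that there is a point $\hat p\in\hat{\mathcal S}$, as there is for every linear program. Put $\hat R=(R_0^2+\|\hat z-a\|^2)^{1/2}$, and let $\epsilon>0$. Then $\|w^k-d\|+(x^k)^Ts^k\le\epsilon$ whenever*
$$k\ge6\cdot10^5\sqrt\nu\;\ln\frac{2C_0(\hat R+\hat R^2)}{\epsilon}.\tag{26}$$
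*Furthermore, $\{y^k\}$ is unbounded if and only if (1) is infeasible, and $\{x^k\}$ is unbounded if and only if (2) is infeasible.*

d) *For every linear program, $\operatorname{dist}(p^k,\hat{\mathcal S})=O(1/\tau_k)$, with a constant depending on the problem and on $p^0$. For all large $k$, the set $\{i\mid x_i^k>s_i^k\}$ equals*
$$B:=\{i\mid x_i>0\text{ for some }p\in\hat{\mathcal S}\}.$$

We prepare the proof with three propositions. The first compares a point of the neighborhood with an arbitrary point of $\mathcal P$.

**Proposition 3** *Let $\tau\ge1$, $p\in\mathcal N(\tau,\rho)$, and $p'\in\mathcal P$. Write $w=w(p)$ and $w'=w(p')$. Then*

$$\tau x^Ts\le(1+\beta)\nu\rho^2,\tag{27}$$

$$\tau^2\big(\|w\|^2-\|w'\|^2\big)+2\tau(x^Ts'+s^Tx')\le2.01\,\nu\rho^2+1.01\,\|z'-a\|^2+2\tau\,x'^Ts',\tag{28}$$

$$\tau^2\big(\|w\|^2-\|d\|^2\big)\le2.01\,\nu\rho^2+1.01\,R(\tau)^2.\tag{29}$$

**Proof:** Logarithmic homogeneity gives $F''(x)x=-F'(x)$, so $\|x\|_x=\sqrt\nu$. By (4), $x^Ts=\mu(\nu+x^Tg)\le\mu(\nu+\beta\sqrt\nu)$. This proves (27).

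Put $\zeta=z'-a+\rho f$, so that $z-z'=\tau w-\zeta$. Applying (3) to $p-p'$ gives

$$\begin{aligned}
2\tau(x-x')^T(s-s')&=2\tau(\tau w-\zeta)^T(w-w')\\
&=\tau^2\big(\|w\|^2-\|w'\|^2\big)+\|\tau(w-w')-\zeta\|^2-\|\zeta\|^2.
\end{aligned}$$

Drop the middle term on the right. Then (28) follows from (27) and

$$\|\zeta\|^2\le(\|z'-a\|+\beta\rho)^2\le(1+\beta)\|z'-a\|^2+(\beta+\beta^2)\rho^2.$$

To obtain (29), drop the nonnegative term $2\tau(x^Ts'+s^Tx')$ from (28), add $\tau^2(\|w'\|^2-\|d\|^2)$ to both sides, and take the infimum over $p'$. $\square$

The next proposition shows that a step which is long in the local norm must decrease the squared residual.

**Proposition 4** *Let $\Gamma_k=(\tau_{k+1}/\rho_{k+1})^2\big(\|w^k\|^2-\|w^{k+1}\|^2\big)$. Then*

$$\theta_{k+1}\Gamma_k\ge1.99\,\ell_{k+1}^2-6.5\,\beta\,\ell_{k+1}.\tag{30}$$

*In particular, $\theta_{k+1}\Gamma_k\ge-6\beta^2$ in every step, and $\theta_{k+1}\Gamma_k\ge350\beta^2$ in a damped step.*

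**Proof:** We omit the index $k$ and write $+$ for the index $k+1$. Put

$$\Delta=p_+-p,\qquad \omega=\tau_+W\Delta/\rho_+,\qquad r=\|\Delta_x\|_{x_+}.$$

Then $\ell_+^2=r^2+\|\omega\|^2$. We evaluate both sides of (3) for $\Delta$.

With $\kappa=\mu/\mu_+$, definition (10) gives

$$\frac{\Delta_s}{\mu_+}+F''(x_+)\Delta_x=g_+-\kappa g+(\kappa-1)F'(x)+\big[F'(x)-F'(x_+)+F''(x_+)\Delta_x\big].$$

By (4)–(6), (18), and $r\le35\beta$, the dual norm at $x_+$ of the right-hand side is at most

$$\beta+\frac{1.001\beta+0.31\beta+(35\beta)^2}{1-35\beta}\le2.5\beta.$$

Therefore

$$\Delta_x^T\Delta_s/\mu_+\le-r^2+2.5\beta r.\tag{31}$$

On the other hand, (10) gives $\Delta_z=\tau_+w_+-\tau w-(\rho_+f_+-\rho f)$, and

$$(\tau_+w_+-\tau w)^T(w_+-w)=\frac{\tau_++\tau}2\|w_+-w\|^2+\frac{\tau_+-\tau}2\big(\|w_+\|^2-\|w\|^2\big).$$

Since $W\Delta=w_+-w$, it follows that

$$\frac{\Delta_z^TW\Delta}{\mu_+}=\Big(1-\frac{\theta_+}2\Big)\|\omega\|^2-\frac{\theta_+}2\Gamma_k-\Big(f_+-\frac\rho{\rho_+}f\Big)^T\omega.\tag{32}$$

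The last term is at most $2.01\beta\|\omega\|$ in absolute value. Combining (3), (31), and (32), we obtain

$$\theta_+\Gamma_k\ge(2-\theta_+)\ell_+^2-2\beta\,(2.5\,r+2.01\,\|\omega\|).$$

Now $2.5\,r+2.01\|\omega\|\le3.21\,\ell_+$ and $\theta_+<\gamma$, which proves (30).

The right-hand side of (30) is never below $-6.5^2\beta^2/7.96>-6\beta^2$. In a damped step, Proposition 2 gives $\ell_+\ge15\beta$, and the right-hand side exceeds $350\beta^2$. $\square$

Every step that is not regular increases $\rho$. We now show that this cannot drive $\rho$ much above the scale $R(\tau)/\sqrt\nu$.

**Proposition 5** *For all $k\ge0$, we have $\nu\rho_k^2\le1.01\,R(\tau_k)^2$.*

**Proof:** Define

$$H_k=\frac{\tau_k^2}{\rho_k^2}\big(\|w^k\|^2-\|d\|^2\big),\qquad M_k=\nu+\frac{R(\tau_k)^2}{\rho_k^2},\qquad Q_k=H_k+\frac{100\beta^2}{\theta_k}.$$

By (7), (29), (17), and the monotonicity of $R$,

$$0\le H_k\le3M_k,\qquad M_k\le(1+\gamma)M_{k+1},\qquad H_{k+1}+\Gamma_k\le(1+\gamma)^4H_k.\tag{33}$$

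**Bound on $Q_k$.** We claim that $100\beta^2/\theta_k\le M_k$ for all $k$. For $k=0$ the left-hand side is $0.2R_0/\rho_0$, which is at most $M_0$ because $R_0\ge\rho_0$. The passage from $k$ to $k+1$ depends on the type of step $k$.

- In a regular step, (19) gives $100\beta^2/\theta_{k+1}=0.1(1+\gamma)\sqrt\nu\le M_{k+1}$.
- In a damped step, Proposition 4 and (33) give $350\beta^2/\theta_{k+1}\le\Gamma_k\le3(1+\gamma)^5M_{k+1}\le3.5M_{k+1}$.
- In a doubling step, (19) and the induction hypothesis give $100\beta^2/\theta_{k+1}\le M_k/1.99\le M_{k+1}$.

This proves the claim. Hence $0\le Q_k\le4M_k$.

**Change of $Q_k$ at a large scale.** Call an index $k$ *large* if $\nu\rho_k^2>R(\tau_k)^2$. Put $U=\beta^2/\gamma=100\gamma\nu$. If $k$ is large, then $M_k\le2\nu$, and so

$$\big((1+\gamma)^4-1\big)H_k\le5\gamma\cdot6\nu=0.3\,U.$$

Together with (33), this yields

$$Q_{k+1}-Q_k\le0.3\,U-\Gamma_k+100\beta^2\Big(\frac1{\theta_{k+1}}-\frac1{\theta_k}\Big).$$

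Using Proposition 4, (19), and $\beta^2/\theta_{k+1}\ge U$, we obtain

$$Q_{k+1}-Q_k\le\begin{cases}0.3U+106(1+\gamma)U\le180\,U&\text{in a regular step},\\ 0.3U-250\beta^2/\theta_{k+1}\le-90\,U&\text{in a damped step},\\ 0.3U-93\beta^2/\theta_{k+1}\le-90\,U&\text{in a doubling step}.\end{cases}\tag{34}$$

**Bound on $\rho_k$.** Define $L_k$ by $\rho_k^2=(1+\gamma)^{L_k}\rho_0^2$. Since $R(\tau)^2\ge\nu\rho_0^2$, the index $0$ is not large, and every large index $i$ has $\rho_i>\rho_0$.

Suppose that $i$ and $i+1$ are both large. By (16), $L_{i+1}-L_i$ equals $-2$ in a regular step and $1$ otherwise. Thus (34) gives

$$Q_{i+1}+90\,UL_{i+1}\le Q_i+90\,UL_i.$$

If $k$ is not large, there is nothing to prove. Otherwise choose $j\ge1$ such that $j,\ldots,k$ are large and $j-1$ is not. Then

$$90\,U(L_k-L_j)\le Q_j\le8\nu,$$

so $\gamma(L_k-L_j)\le8/9000<0.001$. Consequently

$$\nu\rho_k^2\le\exp(0.001)\,(1+\gamma)\,\nu\rho_{j-1}^2\le1.01\,R(\tau_{j-1})^2\le1.01\,R(\tau_k)^2.\qquad\square$$

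**Proof of Theorem 1:** The first two assertions of part a) follow from Proposition 2. To prove (24), consider the product $\tau_k^3\rho_k^2$. A regular step multiplies $\tau_k$ by $1+\gamma$ and $\rho_k^2$ by at least $(1+\gamma)^{-2}$. Any other step increases $\tau_k$ and multiplies $\rho_k^2$ by $1+\gamma$. Hence $\tau_k^3\rho_k^2\ge(1+\gamma)^k\rho_0^2$. By Proposition 5 and (21), $\nu\rho_k^2\le4\tau_k^2R_0^2$. These two inequalities give

$$4R_0^2\,\tau_k^5\ge\nu\rho_0^2(1+\gamma)^k,$$

which is (24).

For part b), combine (7), (29), and Proposition 5:

$$\tau_k^2\|w^k-d\|^2\le(2.01\cdot1.01+1.01)R(\tau_k)^2\le\big(1.8\,R(\tau_k)\big)^2.$$

This gives the first bound in (25). The second follows from

$$z^k-a-\tau_kd=\tau_k(w^k-d)-\rho_kf^k$$

and $\rho_k\|f^k\|\le1.01\beta R(\tau_k)$. The third follows from (27) and Proposition 5. The three limits are consequences of (21), (24), and (25).

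If $K$ is semialgebraic, then $R(\tau)/\tau$ is a semialgebraic function by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to zero at infinity is $O(\tau^{-q})$ for some $q>0$; see [24]. With (24), this gives R-linear convergence.

For part c), inserting $\hat p$ into (20) gives $R(\tau)\le\hat R$ for all $\tau$. By (24) and (25),

$$\|w^k-d\|+(x^k)^Ts^k\le2C_0(\hat R+\hat R^2)(1+\gamma)^{-k/5}.$$

Since $\ln(1+\gamma)\ge5\gamma/6$, the right-hand side is at most $\epsilon$ under (26).

By (25), the sequence $z^k-\tau_kd$ is bounded. Thus $\{y^k\}$ is bounded exactly when $b=\hat b$, and $\{x^k\}$ is bounded exactly when $c=\hat c$. The point $\hat p$ shows that $\hat b\in AK$ and $\hat c\in A^T\mathbb R^m+K^*$. Hence these two conditions are equivalent to the feasibility of (1) and of (2), respectively.

Finally, we prove part d). By the Goldman–Tucker theorem [8], the corrected linear program has a solution $\hat p$ with $\hat x+\hat s>0$. Let $N$ be the complement of $B$. Then $\hat x_B>0$, $\hat s_N>0$, and

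$$\hat{\mathcal S}=\{p\mid w(p)=d,\ x\ge0,\ s\ge0,\ x_N=0,\ s_B=0\}.\tag{35}$$

Apply (28) with $p'=\hat p$. Using $\|w^k\|\ge\|d\|$ and Proposition 5, we get

$$\hat s^Tx^k+\hat x^Ts^k\le2\hat R^2/\tau_k.$$

Hence $x_N^k$ and $s_B^k$ are $O(1/\tau_k)$. Since $x_i^ks_i^k\ge(1-\beta)\rho_0^2/\tau_k$, the components of $x_B^k$ and $s_N^k$ stay bounded away from zero. This proves the assertion about $B$.

Hoffman's theorem [9] bounds the distance to a nonempty polyhedron by a constant multiple of the violation of its defining constraints. The point $p^k$ violates the constraints in (35) by $O(1/\tau_k)$. Therefore $\operatorname{dist}(p^k,\hat{\mathcal S})=O(1/\tau_k)$. $\square$

**Remark 2:** Part c) contains a quantitative form of the alternative in [7]. Given $\epsilon>0$ and a radius $\Lambda$, run the number of iterations in (26) with $\hat R^2=R_0^2+\Lambda^2$. Then either $\|w^k\|+(x^k)^Ts^k\le\epsilon$, or (1), (2) have no complementary solution with $\|z-a\|\le\Lambda$.

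**Remark 3:** For a linear program, the set $B$ in part d) determines the corrected data exactly. With $\hat p$ strictly complementary, (8) gives $\hat x^TA^Td_y=0$ and $\hat s^Td_x=0$. Hence $A_B^Td_y=0$, $(d_x)_N=0$, and $A_B(d_x)_B=0$. Thus $\hat b$ is the orthogonal projection of $b$ onto the range of $A_B$, the vector $\hat c_B$ is the projection of $c_B$ onto the range of $A_B^T$, and $\hat c_N=c_N$.

## 6. Examples

The following two examples are worked out by hand. Neither problem has a solution.

**A doubly infeasible linear program with dependent rows.** Let

$$A=\begin{bmatrix}1&1&0\\1&1&0\end{bmatrix},\qquad b=(1,3),\qquad c=(1,2,-1).$$

Then $\hat b=(2,2)$ and $\hat c=(1,2,0)$. The set $\hat{\mathcal S}$ is given by $x_1=2$, $x_2=0$, $x_3\ge0$, $y_1+y_2=1$, and $s=(0,1,0)$. By Theorem 1,

$$(x_1^k,x_2^k)\to(2,0),\qquad y_1^k+y_2^k\to1,\qquad \frac{x^k}{\tau_k}\to(0,0,1),\qquad \frac{y^k}{\tau_k}\to(-1,1),$$

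all with error $O(1/\tau_k)$. The first two limits solve the corrected problem, and the last two are the Farkas certificates.

**A weakly infeasible semidefinite program.** Let $K$ be the cone of positive semidefinite $2\times2$ matrices. Take $c=0$ and the constraints $x_{11}=0$, $x_{12}=1$. The problem is infeasible, yet $d=0$ and $\hat{\mathcal S}=\emptyset$. Insert

$$x=\begin{bmatrix}\tau^{-1/2}&1\\1&\tau^{1/2}\end{bmatrix},\qquad y=0,\qquad s=0$$

into (20). This gives $R(\tau)^2=O(\tau)$, and so $\|w^k\|=O(\tau_k^{-1/2})$. The residual falls below $\epsilon$ in $O(\log(1/\epsilon))$ iterations.

## 7. Concluding Remarks

Theorem 1 removes the rank condition and the singular value estimate of [7], and it needs only a fixed relative accuracy. Its main content concerns the case in which the iterates are unbounded. For linear programs they then follow the ray through the least residual at bounded distance. At the same time they solve the nearest solvable program, with the iteration bound that holds in the solvable case.

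The theorem concerns Algorithm 1, and we make no such claim for the unregularized wide-neighborhood method of [7]. The constants were chosen for ease of verification and give steps far too short for practical use; for practical regularized methods see [6, 21]. The bound (26) counts Newton systems, and the cost of solving (22) iteratively may grow with $\tau\|A\|$. We prove that the distance to $\hat{\mathcal S}$ tends to zero for linear programs, but not that the iterates have a limit. For conic problems with $\hat{\mathcal S}=\emptyset$, we make no assertion about objective values.

## References

[1] Allgower, E. L., K. Georg (1990). *Numerical Continuation Methods: An Introduction.* Springer, Berlin.

[2] Andrews, R., J. Carpentier, A. Taylor (2025). Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428.

[3] Chiche, A., J. Ch. Gilbert (2016). How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. *J. Convex Anal.* **23** 425–459.

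[4] Dai, Y.-H., L. Zhang (2021). The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. arXiv:2111.06194.

[5] Dexter, G., A. Chowdhury, H. Avron, P. Drineas (2022). On the convergence of inexact predictor-corrector methods for linear programming. arXiv:2202.01756.

[6] Friedlander, M. P., D. Orban (2012). A primal-dual regularized interior-point method for convex quadratic programs. *Math. Program. Comput.* **4** 71–107.

[7] Freund, R. W., F. Jarre, S. Mizuno (1999). Convergence of a class of inexact interior-point algorithms for linear programs. *Math. Oper. Res.* **24** 50–71. (Numbering follows Bell Laboratories Numerical Analysis Manuscript 97–3–11.)

[8] Goldman, A. J., A. W. Tucker (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 53–97.

[9] Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** 263–265.

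[10] Iida, E., M. Yamashita (2024). An inexact infeasible arc-search interior-point method for linear programming problems. arXiv:2403.18155.

[11] Karimi, M., L. Tunçel (2019). Status determination by interior-point methods for convex optimization problems in domain-driven form. arXiv:1901.07084.

[12] Kojima, M., N. Megiddo, S. Mizuno (1993). A primal-dual infeasible-interior-point algorithm for linear programming. *Math. Programming* **61** 263–280.

[13] Liu, Y., E. K. Ryu, W. Yin (2019). A new use of Douglas–Rachford splitting for identifying infeasible, unbounded, and pathological conic programs. *Math. Programming* **177** 225–253.

[14] Mizuno, S., F. Jarre (1999). Global and polynomial-time convergence of an infeasible-interior-point algorithm using inexact computation. *Math. Programming* **84** 105–122.

[15] Mohammadisiahroudi, M., R. Fakhimi, Z. Wu, T. Terlaky (2023). An inexact feasible interior point method for linear optimization with high adaptability to quantum computers. arXiv:2307.14445.

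[16] Monteiro, R. D. C., J. W. O'Neal (2003). *Convergence analysis of a long-step primal-dual infeasible interior-point LP algorithm based on iterative linear solvers.* Technical report, Optimization Online.

[17] Nesterov, Yu., A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia.

[18] Nesterov, Yu., M. J. Todd, Y. Ye (1999). Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems. *Math. Programming* **84** 227–267.

[19] Popov, L. D. (2018). Interior point methods adapted to improper linear programs. *Trudy Inst. Mat. Mekh. UrO RAN* **24**(4) 208–216.

[20] Popov, L. D. (2023). Barriers and symmetric regularization of the Lagrange function in the analysis of improper linear programming problems. *Trudy Inst. Mat. Mekh. UrO RAN* **29**(3) 138–155.

[21] Pougkakiotis, S., J. Gondzio (2021). An interior point-proximal method of multipliers for positive semi-definite programming. arXiv:2010.14285.

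[22] Renegar, J. (2001). *A Mathematical View of Interior-Point Methods in Convex Optimization.* SIAM, Philadelphia.

[23] Skajaa, A., Y. Ye (2015). A homogeneous interior-point algorithm for nonsymmetric convex conic optimization. *Math. Programming* **150** 391–422.

[24] van den Dries, L., C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.

[25] Ye, Y., M. J. Todd, S. Mizuno (1994). An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.* **19** 53–67.

[26] Zhou, G., K.-C. Toh (2004). Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming. *Math. Programming* **99** 261–282.
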